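# Lower bounds for dual fitting and for the mixed price of anarchy in related machine scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scheduling games on related machines that follow the Shortest Processing Time (SPT) rule, with the sum of completion times as social cost. Berger, Rouhani and Schröder bounded the price of anarchy on $m$ machines by $2-1/(4m-2)$ through dual fitting. We ask how far this approach can go. The best bound obtainable from their linear program is exactly $2-1/m$ when $m$ is a power of two. Even with all deviation constraints, no fitting whose deviation multipliers are independent of the equilibrium can prove a general bound of $1.624$, because mixed Nash equilibria can be worse than that. The previous lower bound was $e/(e-1)\approx1.582$. Our construction is tight for its machines: for an infinite sequence of speeds $s_i\sim i^{-\alpha}$ with $0<\alpha<1$, the mixed and coarse correlated prices of anarchy of large games both equal
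$$(1+\alpha)\left(\frac{(1-\alpha)\,\zeta(1/\alpha)}{\alpha(1+\alpha)}\right)^{\alpha},$$
while the pure one is strictly smaller. On two machines, the mixed and coarse correlated prices of anarchy are exactly $5/4$.

**Keywords:** Price of anarchy · Scheduling games · Dual fitting · Mixed equilibria

## 1 Introduction

When users choose among shared resources on their own, the outcome can be worse than a centrally planned one. The *price of anarchy* [11] measures this loss by comparing the worst equilibrium with an optimum. Upper bounds on it are usually proved by adding up equilibrium inequalities with suitable weights, as in the smoothness framework [15] and the primal-dual method [3]. For weighted congestion games these methods are tight [4]. For other games, their reach is a question in its own right [13].

We consider $n$ jobs, each of which picks one of $m$ machines so as to finish as early as possible. Every machine runs its jobs in SPT order, and the social cost is the sum of completion times. On unrelated machines the price of anarchy is 4 [6,7]. On identical machines pure equilibria are optimal, and the mixed price of anarchy is $3/2-1/(2m)$ [9,14]. For related machines, denoted $Q||\sum C_j$, Hoeksma and Uetz [9] proved a lower bound of $e/(e-1)$ and an upper bound of 2.

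Berger, Rouhani and Schröder [2] lowered the upper bound to $2-1/(4m-2)$, to $2-1/(2m)$ for divisible speeds, and to $3/2$ for two machines. A recent account [16] reports the same bounds. Their proofs fit the dual of a relaxation of Brokkelkamp's *weak* linear program [5], in which a job may deviate only to its machine in the optimal schedule. Brokkelkamp had shown that this program cannot give a general bound below $5/3$. Berger et al. showed that their analysis is tight for $m=2$, and proposed to continue with the *strong* program, which contains all deviations.

We prove limits for both programs. Call a dual fitting *oblivious* if its multipliers for the deviation constraints are the same for every strategy profile. The fittings in [2] are oblivious.

- **Two machines.** The best oblivious fitting of the strong program gives $5/4$. This is the exact mixed and coarse correlated price of anarchy (Theorem 1).
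- **The weak program.** It proves $2-1/m$ for every $m$, and nothing better when $m$ is a power of two (Theorems 2 and 3). Prescribing any other single deviation for each job cannot give less than $2-\sqrt{2/m}$ (Theorem 4).
- **The strong program.** Our main result determines the mixed and coarse correlated price of anarchy of large games on an infinite sequence of machines with speeds $s_i\sim i^{-\alpha}$, $0<\alpha<1$ (Theorem 5). For $s_i=1/\sqrt i$ it equals $\pi/2$. For $\alpha=4/11$ it exceeds $1.624$, so no oblivious fitting proves that bound for all games (Corollary 1). On each of these speed sequences, pure equilibria of large games are strictly better (Theorem 6).

Our lower bounds concern mixed equilibria and proof methods. We do not claim a new lower bound for pure equilibria.

**Table 1.** Earlier and new results. The bounds of [2] are stated for pure equilibria, but their proofs extend to mixed ones.

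| Quantity | Earlier | This paper |
|---|---|---|
| Best bound from the weak program, $m=2^d$ | $\le 2-1/(4m-2)$ [2] | $=2-1/m$ |
| Best bound from the weak program, $m$ unbounded | in $[5/3,\,2]$ [5] | $=2$ |
| Mixed price of anarchy, $m=2$ | in $[5/4,\,3/2]$ [9,14,2] | $=5/4$ |
| Mixed price of anarchy, $m$ unbounded | $\ge e/(e-1)$ [9] | $>1.624$ |
| Mixed price of anarchy, $s_i\sim i^{-\alpha}$, large games | $\le2$ [9] | exact |

Section 2 sets up the game and the linear programs. Section 3 treats two machines, then single deviations, and then power-law speeds. Section 4 lists open questions.

## 2 Preliminaries

Let $J=\{1,\dots,n\}$ be the jobs and $M=\{1,\dots,m\}$ the machines. We number both in decreasing order, which reverses the convention of [2]: the lengths satisfy $p_1\ge\dots\ge p_n$ and the speeds satisfy $s_1\ge\dots\ge s_m$. On every machine, jobs of *higher* index run first. We write $x^+=\max\{x,0\}$.

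In a profile $\tau\in M^n$, job $j$ uses machine $\tau_j$. If it chose machine $i$, it would finish at time
$$D_{ij}(\tau)=\frac1{s_i}\Big(p_j+\sum_{k>j,\ \tau_k=i}p_k\Big).$$
Its actual completion time is $C_j(\tau)=D_{\tau_j,j}(\tau)$, and the social cost is $SC(\tau)=\sum_jC_j(\tau)$.

### 2.1 Optimal Schedules

A job in the $l$-th position from the end of machine $i$ contributes $l/s_i$ times its length to the social cost. Let $v_1\le v_2\le\cdots$ list all these *positional values* $l/s_i$ with multiplicity, and put $F_K=v_1+\dots+v_K$. The MFT algorithm of Horowitz and Sahni [10] gives job $k$ the $k$-th position in this list. The resulting schedule $\tau^*$ is optimal, so
$$OPT=SC(\tau^*)=\sum_kv_kp_k .$$

### 2.2 Equilibria and Dual Fitting

A distribution over profiles is a *coarse correlated equilibrium* if $\mathbb E\,C_j\le\mathbb E\,D_{ij}$ for all $i$ and $j$. It is a *mixed Nash equilibrium* if, in addition, the jobs choose independently, and a *pure* one if it is deterministic. For each notion, the price of anarchy is the supremum of $\mathbb E\,SC/OPT$.

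Fix the speeds and a profile $\tau$. The programs of [2,5] maximize $SC(\tau)$ over $p_1\ge\dots\ge p_n\ge0$ subject to $OPT=1$ and to deviation constraints:

- $LP_{strong}$ requires $C_j(\tau)\le D_{ij}(\tau)$ for all $i$ and $j$.
- $LP_{weak}$ requires this only for $i=\tau^*_j$.
- $LP_{sum}$ requires only the sum of the deviation constraints of $LP_{weak}$.

The best bound that a program can prove is the supremum of its value over all inputs.

An *oblivious fitting of value $\beta$* consists of multipliers $y_{ij}\ge0$ such that, for all profiles $\tau$ and all ordered lengths,
$$SC(\tau)+\sum_{i,j}y_{ij}\big(D_{ij}(\tau)-C_j(\tau)\big)\le\beta\cdot OPT. \tag{1}$$
Equivalently, for every $\tau$ the pair $(\beta,y)$ extends to a feasible dual solution of $LP_{strong}$. The multipliers may depend on the speeds, on $n$ and on $\tau^*$. Taking expectations in (1) gives the standard extension property [13,15]: an oblivious fitting of value $\beta$ bounds the cost of every coarse correlated equilibrium by $\beta\cdot OPT$.

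Our fittings satisfy $\sum_iy_{ij}=1$, so each job deviates to a random machine, as in semi-smoothness [12]. Rank-dependent weights also appear in [16], for systems with both SPT and LPT machines. The next lemma uses summation by parts in place of the dual variables that [2] attaches to the ordering constraints.

**Lemma 1.** *Let $y\ge0$ satisfy $\sum_iy_{ij}=1$ for all $j$. Put $Y_{ik}=\sum_{j\le k}y_{ij}$, let $U_0=0$, and choose $U_k\ge\max_iY_{ik}/s_i$. Define*
$$c_k=\sum_i\frac{y_{ik}}{s_i}+U_{k-1},\qquad B_K=\sum_{k\le K}c_k=\sum_i\frac{Y_{iK}}{s_i}+\sum_{k<K}U_k .$$
*If $B_K\le\beta F_K+a$ for all $K\le n$, then every profile $\tau$ satisfies*
$$\sum_{i,j}y_{ij}D_{ij}(\tau)\le\sum_kc_kp_k\le\beta\cdot OPT+ap_1 .$$
*In particular, every coarse correlated equilibrium costs at most $\beta\cdot OPT+ap_1$. If $a=0$, then $y$ is an oblivious fitting of value $\beta$.*

*Proof.* Collecting the coefficient of each length gives
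$$\sum_{i,j}y_{ij}D_{ij}(\tau)=\sum_kp_k\Big(\sum_i\frac{y_{ik}}{s_i}+\frac{Y_{\tau_k,k-1}}{s_{\tau_k}}\Big)\le\sum_kc_kp_k. \tag{2}$$
With $p_{n+1}=0$, we have $\sum_kc_kp_k=\sum_K(p_K-p_{K+1})B_K$ and $OPT=\sum_K(p_K-p_{K+1})F_K$. The differences $p_K-p_{K+1}$ are nonnegative and sum to $p_1$. ∎

## 3 The limits of dual fitting for $Q||\sum C_j$

### 3.1 Two Machines

**Theorem 1.** *The mixed and the coarse correlated price of anarchy of $Q2||\sum C_j$ equal $5/4$. This is also the best bound that oblivious fittings give for two machines.*

*Proof.* The lower bound is the known one for identical machines [9,14]. Two unit jobs that choose uniformly between two unit-speed machines are in equilibrium. Their expected cost is $5/2$, while $OPT=2$.

For the upper bound, let the speeds be $s\ge1$ and $1$. At most $(s+1)v$ positions have value at most $v$, so $v_k\ge k/(s+1)$. If $s\ge4$, let every job deviate to the fast machine. Then $c_k=k/s\le\frac54v_k$, and Lemma 1 applies.

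Now let $s<4$. We specify $w_k=Y_{2k}$ by
$$w_1=\min\Big\{\frac1{s+1},\frac1{4(s-1)}\Big\},\quad w_2=\min\Big\{\frac2{s+1},\frac3{4(s-1)}\Big\},\quad w_k=\frac k{s+1}\ \ (k\ge3).$$
The first entries attain the minima for $s\le5/3$ and $s\le11/5$, respectively (we read $1/0$ as $\infty$). All increments of $w$ lie in $[0,1]$. Indeed, $w_1\le w_2\le\min\{1,w_3\}$, and either $w_3-w_2=1/(s+1)$, or $s>11/5$ and $w_3<1$.

Since $w_k\le k/(s+1)$, we may take $U_k=(k-w_k)/s$. For $k\ge4$ this gives $c_k=(k+1)/(s+1)\le\frac54v_k$. It remains to prove $B_K\le\frac54F_K$ for $K\le3$. We have
$$sB_K=\frac{K(K+1)}2+(s-1)w_K-\sum_{k<K}w_k,$$
while $sF_1=1$, $sF_2=\min\{s+1,3\}$ and $sF_3=\min\{s+3,6\}$.

*Case $K=1$.* Here $sB_1=1+(s-1)w_1\le5/4$.

*Case $K=2$.* We always have $sB_2\le15/4$, which settles $s\ge2$. For $s\le5/3$ we have $sB_2=5s/(s+1)\le\frac54(s+1)$. For $5/3\le s\le2$ we have $w_1\ge1/4$ and $w_2\le3/4$, so $sB_2\le2+3s/4\le\frac54(s+1)$.

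*Case $K=3$.* Put $q=(s+1)(w_1+w_2)$, so that $sB_3=9-(6+q)/(s+1)$. The quantity $q$ is nonincreasing in $s$. It equals $8/3$, $2$ and $5/3$ at $s=11/5$, $3$ and $4$. For $s\le3$, the required inequality is
$$5s^2-16s+3+4q\ge0 .$$
If $s\le11/5$, the left side is at least $5s^2-16s+41/3>0$. If $11/5\le s\le3$, it is at least $(5s-11)(s-1)\ge0$. Finally, for $3\le s<4$ we have $sB_3\le9-23/15<15/2$. ∎

### 3.2 One Deviation per Job

The deviation multipliers of [2] prove more than is shown there.

**Theorem 2.** *On $m$ machines, $LP_{weak}\le LP_{sum}\le2-1/m$. The same bound holds for the coarse correlated price of anarchy.*

*Proof.* Let $y_{ij}=1$ if $i=\tau_j^*$, and $y_{ij}=0$ otherwise. Then $\max_iY_{ik}/s_i=v_k$, so we take $U_k=v_k$. Put $T=\sum_iY_{iK}/s_i$. Its nonzero terms are the values of distinct positions among the first $K$. Hence $T\le F_K$ and $T\le mv_K$, and
$$B_K=T+F_K-v_K\le F_K+(1-1/m)T\le(2-1/m)F_K .$$
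The deviation constraint of $LP_{sum}$ reads $SC(\tau)\le\sum_{i,j}y_{ij}D_{ij}(\tau)$, so Lemma 1 gives both claims. ∎

This bound is tight even if the program is solved only for profiles that really occur as equilibria. The example uses a halving pattern familiar from online load balancing [1].

**Theorem 3.** *Let $m=2^d$ and $0<\varepsilon<1$. There are $m$ speeds and a profile $\tau$ with $LP_{weak}\ge(2-1/m)/(1+\varepsilon)$. Moreover, $\tau$ is the unique pure equilibrium for these speeds and some positive lengths.*

*Proof.* Take $n=m$ and $1+\varepsilon>s_1>\dots>s_m=1$, so that $\tau^*_j=j$. Split the jobs into blocks $J_0=\{1\}$ and $J_l=\{2^{l-1}+1,\dots,2^l\}$ for $1\le l\le d$. Set
$$\tau_j=2^l+1-j\qquad(j\in J_l).$$
For $l\ge1$, the jobs of $J_l$ thus occupy machines $1,\dots,2^{l-1}$ in order of priority.

First give all jobs unit length, and let $j\in J_l$. On each of the machines $\tau_j$ and $j$, the jobs with priority over $j$ are exactly one job from each of $J_{l+1},\dots,J_d$. Since $\tau_j\le j$,
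$$C_j(\tau)=\frac{d-l+1}{s_{\tau_j}}\le\frac{d-l+1}{s_j}=D_{\tau_j^*,j}(\tau).$$
After scaling, unit lengths are therefore feasible for $LP_{weak}$. They give $OPT\le m$ and
$$(1+\varepsilon)\,SC(\tau)\ge(d+1)+\sum_{l=1}^d2^{l-1}(d-l+1)=2m-1 .$$

For the last claim, give the jobs of $J_l$ length $\delta^l$. Consider the $r$-th job of $J_l$ in order of priority, and suppose that all jobs before it follow $\tau$. In units of $\delta^l$, its completion time is at least $2/s_1>1$ on machines $1,\dots,r-1$. On a machine $i\ge r$ it lies between $1/s_i$ and $1/s_i+m\delta$. For small $\delta$, machine $r$ is its unique best response. Induction along the priority order finishes the proof. ∎

For arbitrary $m$, take the largest power of two not exceeding $m$ and add very slow machines. This shows that the weak program cannot prove less than $2-2/m$. For $m=2^d$ identical machines, the same $\tau^*$ and $\tau$ give exactly $2-1/m$, and $\tau$ is an equilibrium for $p=(1,0,\dots,0)$. So the limit also applies to divisible speeds.

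One might hope to do better by deviating to a schedule other than $\tau^*$. The next theorem rules out a constant gain.

**Theorem 4.** *Consider $m$ unit jobs on $m$ machines of unit speed. For every $\sigma\in M^m$ there is a profile $\tau$ with $C_j(\tau)=D_{\sigma_j,j}(\tau)$ for all $j$ and $SC(\tau)\ge(2-\sqrt{2/m})\,OPT$.*

*Proof.* We place the jobs in order of priority, and say that job $j$ *requests* machine $\sigma_j$. A machine is *live* if the current job or a later one requests it. Order the live machines by the time of their last request. Place job $j$ on the last live machine whose current load equals that of $\sigma_j$. Then $C_j(\tau)=D_{\sigma_j,j}(\tau)$, and the loads of the live machines remain nondecreasing along the order.

Call job $k$ *wasted* if no later job requests $\tau_k$, and let $w$ be the number of wasted jobs. Then
$$SC(\tau)=\sum_jD_{\sigma_j,j}(\tau)=m+|\{(k,j):k>j,\ \tau_k=\sigma_j\}|\ge2m-w .$$

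A wasted job makes the last request for the machine on which it is placed, so that machine is the first live one. It is also the last live machine with its load. Hence all other live machines have strictly larger loads at that moment. Successive wasted jobs therefore go to distinct machines with strictly increasing loads. These machines hold at least $1+2+\dots+w$ jobs in the end, so $w\le\sqrt{2m}$. As $OPT=m$, the claim follows. ∎

### 3.3 All Deviations: Power-Law Speeds

Fix $0<\alpha<1$ and an infinite sequence of machines with speeds $s_1\ge s_2\ge\cdots$, where $s_i\sim i^{-\alpha}$. Here $f\sim g$ means $f/g\to1$. A game consists of finitely many jobs, and all machines are available to them. Constants may depend on the speed sequence, but not on the jobs.

The *asymptotic price of anarchy* is the limit, as $R\to\infty$, of the price of anarchy over games with $OPT\ge Rp_1$. This is what we mean by large games. With $\zeta$ the Riemann zeta function, put
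$$\theta=\frac{1-\alpha}{\alpha(1+\alpha)},\qquad \zeta_\alpha=\zeta(1/\alpha),\qquad\beta_\alpha=(1+\alpha)(\theta\zeta_\alpha)^\alpha .$$

We need three functions of the speeds:
$$\nu(r)=|\{i:s_ir\ge1\}|,\qquad S(x)=\int_0^xs_{\lceil u\rceil}\,du,\qquad G(r)=\sum_i(s_ir-1)^+ .$$
The function $G$ is continuous, vanishes at $1/s_1$, and increases strictly to infinity from there. Let $G^{-1}$ be its inverse on $[1/s_1,\infty)$.

**Lemma 2.** *As the arguments tend to infinity,*
$$\nu(r)\sim r^{1/\alpha},\qquad S(x)\sim\frac{x^{1-\alpha}}{1-\alpha},\qquad G(r)\sim\frac{\alpha}{1-\alpha}\,r^{1/\alpha},\qquad v_k\sim(k/\zeta_\alpha)^\alpha .$$

*Proof.* The first two statements are immediate from $s_i\sim i^{-\alpha}$. The third follows from $G(r)=rS(\nu(r))-\nu(r)$. The number of positions of value at most $r$ is $\sum_{l\ge1}\nu(r/l)$. Since $\nu(r)/r^{1/\alpha}$ is bounded on $(0,\infty)$, dominated convergence shows that this number is asymptotic to $r^{1/\alpha}\sum_ll^{-1/\alpha}=\zeta_\alpha r^{1/\alpha}$. Inverting gives the last statement. ∎

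Suppose that the jobs choose independently, and let $L_{ij}$ be the expected total length of the jobs on machine $i$ that have priority over $j$. The choices form an equilibrium exactly when each job $j$ uses only machines that minimize $(L_{ij}+p_j)/s_i$. Randomizing over machines of different speeds thus requires exact ties. The next lemma creates such ties from empty machines.

**Lemma 3.** *Let $r>1/s_1$ and $p>0$. There is a set of at most $G(r)+\nu(r)+1$ jobs, each of length at most $p$, with a mixed Nash equilibrium in which every machine $i$ receives expected total length $(s_ir-1)^+p$.*

*Proof.* Start with $r_0=1/s_1$. While $r_l<r$, put
$$r_{l+1}=\min\Big\{r,\ \ G^{-1}(G(r_l)+1),\ \ \min\{1/s_i:1/s_i>r_l\}\Big\}.$$
Each step reaches $r$, raises $G$ by one, or reaches a new value $1/s_i\le r$. Hence $r_h=r$ for some $h\le G(r)+\nu(r)+1$.

Define $q_0,\dots,q_h$ by $q_h=p$ and
$$G(r_{l+1})\,q_{l+1}=(G(r_l)+1)\,q_l. \tag{3}$$
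Since $G(r_{l+1})\le G(r_l)+1$, the sequence $q$ is nondecreasing. The jobs have lengths $q_0,\dots,q_{h-1}$, in order of priority.

Put $W_{il}=(s_ir_l-1)^+q_l$. This is zero for $l=0$ and nondecreasing in $l$. Let the job belonging to $q_l$ choose machine $i$ with probability $(W_{i,l+1}-W_{il})/q_l$. These probabilities sum to one by (3). Its expected completion time on machine $i$ is
$$(W_{il}+q_l)/s_i=q_l\max\{r_l,1/s_i\}.$$
If it chooses $i$ with positive probability, then $1/s_i<r_{l+1}$, and hence $1/s_i\le r_l$ by the definition of $r_{l+1}$. So it uses only best responses. The final expected lengths are $W_{ih}=(s_ir-1)^+p$. ∎

Once the ties exist, any log-convex sequence of longer jobs can maintain them on a shrinking set of machines.

**Lemma 4.** *Let $n\ge2$ and $p_1>\dots>p_n>0$, with $p_{k-1}/p_k$ nonincreasing in $k$. For $2\le k\le n$, put*
$$\Delta_k=p_{k-1}-p_k,\qquad\rho_k=G^{-1}(p_k/\Delta_k).$$
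*Add, with higher priority, the jobs of Lemma 3 for $r=\rho_n$ and $p=p_n$. The resulting game has a mixed Nash equilibrium of cost at least $\sum_{k=2}^n(k-1)\rho_k\Delta_k$.*

*Proof.* Set $\rho_1=\rho_2$. The assumption gives $\rho_1\le\dots\le\rho_n$. The added jobs play as in Lemma 3, and the other jobs do not affect them. Job $k\le n$ chooses machine $i$ with probability
$$x_{ik}=(s_i\rho_k-1)^+/G(\rho_k).$$

Define $t_n=\rho_np_n$ and $t_{k-1}=t_k+\rho_k\Delta_k$, and let $e_{ik}=L_{ik}+p_k-s_it_k$. By Lemma 3,
$$e_{in}=(1-s_i\rho_n)^+p_n .$$
For $k\ge2$ we have $L_{i,k-1}-L_{ik}=x_{ik}p_k=(s_i\rho_k-1)^+\Delta_k$, and therefore
$$e_{i,k-1}=e_{ik}+(1-s_i\rho_k)^+\Delta_k .$$

Thus $e_{ik}\ge0$ for all $i$ and $k$. If $x_{ik}>0$, then $s_i\rho_l>1$ for all $l\ge k$, so $e_{ik}=0$. Job $k$ therefore has expected completion time $t_k$ on every machine it uses, and at least $t_k$ on all others. The cost of this equilibrium is at least
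$$\sum_{k=1}^nt_k=nt_n+\sum_{k=2}^n(k-1)\rho_k\Delta_k .\qquad∎$$

**Theorem 5.** *For an infinite sequence of speeds $s_i\sim i^{-\alpha}$ with $0<\alpha<1$, the asymptotic price of anarchy equals $\beta_\alpha$, both for mixed Nash and for coarse correlated equilibria.*

*Proof. Lower bound for mixed equilibria.* Apply Lemma 4 with $p_k=k^{-1-\alpha}$. As with the near-extremal sequences for Hardy's inequality [8], the exponent makes both costs diverge logarithmically.

We have $\Delta_k\sim(1+\alpha)k^{-2-\alpha}$ and $G(\rho_k)\sim k/(1+\alpha)$. Lemma 2 gives $\rho_k\sim(\theta k)^\alpha$. The terms $(k-1)\rho_k\Delta_k$ do not depend on $n$ and are asymptotic to $(1+\alpha)\theta^\alpha/k$. Hence
$$\mathbb E\,SC\ge(1-o(1))\,(1+\alpha)\theta^\alpha\ln n .$$

There are $O(n)$ added jobs, of total length $G(\rho_n)p_n=O(n^{-\alpha})$. Their positional values in $\tau^*$ are $O(n^\alpha)$, so they contribute $O(1)$ to the optimum. Consequently,
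$$OPT=\sum_{k\le n}v_kk^{-1-\alpha}+O(1)\sim\zeta_\alpha^{-\alpha}\ln n .$$
Thus $OPT/p_1\to\infty$, and the ratio is at least $\beta_\alpha-o(1)$.

*Upper bound for coarse correlated equilibria.* We spread the deviations of the $k$ longest jobs over the $\theta k$ fastest machines, in proportion to speed. Let $\phi_i(x)=\min\{1,(x-i+1)^+\}$, so that $\sum_i\phi_i(x)=x$ and $\sum_is_i\phi_i(x)=S(x)$. With $Y_{i0}=0$, define for $k\ge1$
$$U_k=\frac{k}{S(\theta k)},\qquad Y_{ik}=s_i\,\phi_i(\theta k)\,U_k,\qquad y_{ik}=Y_{ik}-Y_{i,k-1}. \tag{4}$$

Since $S$ is concave and $S(0)=0$, the sequence $U_k$ is nondecreasing. Hence $y\ge0$. Also $\sum_iY_{ik}=k$ and $Y_{ik}/s_i\le U_k$, so $y$ and $U$ are admissible in Lemma 1.

By Lemma 2, $U_k\sim(1-\alpha)\theta^{\alpha-1}k^\alpha$. Therefore
$$B_K=\theta KU_K+\sum_{k<K}U_k\sim(1-\alpha)\theta^{\alpha-1}\Big(\theta+\frac1{1+\alpha}\Big)K^{1+\alpha}=\theta^\alpha K^{1+\alpha},$$
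where we used $(1-\alpha)\big(\theta+\frac1{1+\alpha}\big)=\theta$. On the other hand, $F_K\sim\zeta_\alpha^{-\alpha}K^{1+\alpha}/(1+\alpha)$, so $B_K/F_K\to\beta_\alpha$.

For every $\eta>0$ there is thus a constant $a_\eta$ with $B_K\le(\beta_\alpha+\eta)F_K+a_\eta$ for all $K$. By Lemma 1, every coarse correlated equilibrium satisfies
$$\mathbb E\,SC\le\sum_kc_kp_k\le(\beta_\alpha+\eta)\,OPT+a_\eta p_1. \tag{5}$$
Let $OPT/p_1\to\infty$ and then $\eta\to0$. ∎

**Example 1.** For $s_i=1/\sqrt i$ we have $\theta=2/3$ and $\zeta(2)=\pi^2/6$. Hence $\beta_{1/2}=\frac32\sqrt{\pi^2/9}=\pi/2$.

**Corollary 1.** *There is a game with finitely many related machines whose mixed price of anarchy exceeds $1.624$. For its speeds and its number of jobs, every oblivious fitting of $LP_{strong}$ has value greater than $1.624$.*

*Proof.* Take $\alpha=4/11$, so that $\theta=77/60$. By convexity of $x^{-11/4}$,
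$$\zeta(11/4)\ge\sum_{l=1}^7l^{-11/4}+\frac12\,8^{-11/4}+\int_8^\infty x^{-11/4}\,dx>1.26 .$$
Hence $\beta_{4/11}>\frac{15}{11}\cdot1.617^{4/11}>1.624$. In the lower bound of Theorem 5, the equilibrium and the optimum use only $O(n)$ machines. Choose $n$ large and delete all other machines. The second claim follows by taking expectations in (1). ∎

Finally, we show that randomization is essential to this construction. On these machines, oblivious fittings necessarily overestimate the inefficiency of pure equilibria.

**Theorem 6.** *For every infinite sequence of speeds $s_i\sim i^{-\alpha}$ with $0<\alpha<1$, the asymptotic pure price of anarchy is strictly smaller than $\beta_\alpha$.*

*Proof.* Let $\tau$ be a pure equilibrium. Put $t_k=C_k(\tau)=\min_iD_{ik}(\tau)$, and $t_k=0$ for $k>n$. The sequence $t$ is nonincreasing. We use the fitting (4) and show that the gap $\Gamma=\sum_kc_kp_k-SC(\tau)$ is a constant fraction of $OPT$ in large games. By (2),
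$$\Gamma=\sum_{i,j}y_{ij}(D_{ij}(\tau)-t_j)+\sum_kp_k\Big(U_{k-1}-\frac{Y_{\tau_k,k-1}}{s_{\tau_k}}\Big). \tag{6}$$

*Step 1: a machine that has just received a job stays unattractive for a while.* For $j<k\le n$, put $g_{jk}=\big(p_k-s_{\tau_k}(t_j-t_k)\big)^+$. This is at most $p_k$ and is nondecreasing in $j$. We claim that
$$s_i\big(D_{ij}(\tau)-t_j\big)\ge\sum_{k>j,\ \tau_k=i}g_{jk}. \tag{7}$$
If all terms on the right vanish, this is the equilibrium condition. Otherwise, let $k'$ be the largest index with a positive term. The left side equals
$$p_j-s_i(t_j-t_{k'})+\sum_{j<k<k',\ \tau_k=i}p_k,$$
and (7) follows from $p_j\ge p_{k'}$ and $p_k\ge g_{jk}$.

Substitute (7) into (6) and group the terms by $k$. For $i=\tau_k$ and any $1\le l<k$, the group of job $k$ is
$$\sum_{j<k}\frac{y_{ij}}{s_i}\,g_{jk}+p_k\Big(U_{k-1}-\frac{Y_{i,k-1}}{s_i}\Big)\ge\Big(U_{k-1}-\frac{Y_{il}}{s_i}\Big)g_{lk}\ge(U_{k-1}-U_l)\,g_{lk}.$$
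All groups are nonnegative.

Let $0<\varepsilon<1/2$ and take $l(k)=\lceil(1-\varepsilon)k\rceil$. Since $U_k$ is asymptotic to a positive multiple of $k^\alpha$, there are constants $\kappa>0$ and $k_0$, depending on $\varepsilon$, such that $l(k)<k$ and $U_{k-1}-U_{l(k)}\ge\kappa k^\alpha$ for $k\ge k_0$. Thus
$$\Gamma\ge\kappa\sum_{k=k_0}^nk^\alpha g_{l(k),k}. \tag{8}$$

*Step 2: very fast machines carry little of the cost.* Put $Z=\sum_kk^\alpha p_k$. Lemma 2 gives $Z=\Theta(OPT)$. From (5) and $p_1\le s_1OPT$ we get $SC(\tau)=O(Z)$.

For a constant $\Lambda$, call job $k$ *fast* if $s_{\tau_k}>\Lambda k^{-\alpha}$. For any $u>0$, the machines of speed greater than $u$ have total speed $O(u^{1-1/\alpha})$. The fast jobs with $K\le k<2K$ run on machines of speed greater than $\Lambda(2K)^{-\alpha}$ and finish by time $t_K$. Their total length is therefore $O(\Lambda^{1-1/\alpha}K^{1-\alpha}t_K)$. Summing over $K=1,2,4,\dots$, for which $\sum_KKt_K\le2\,SC(\tau)$, we obtain
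$$\sum_{k\text{ fast}}k^\alpha p_k=O(\Lambda^{1-1/\alpha}Z).$$
Fix $\Lambda$, independently of the jobs, so that this sum is at most $Z/4$.

*Step 3: the other jobs produce the gap.* If $k\ge k_0$ is not fast, then
$$k^\alpha g_{l(k),k}\ge k^\alpha p_k-\Lambda(t_{l(k)}-t_k).$$
As $t$ is nonincreasing,
$$\sum_{k\ge1}(t_{l(k)}-t_k)\le\int_0^\infty t_{\lceil(1-\varepsilon)x\rceil}\,dx-SC(\tau)=\frac{\varepsilon}{1-\varepsilon}\,SC(\tau).$$
Fix $\varepsilon$, independently of the jobs, so that the right side is at most $Z/(4\Lambda)$. Then (8) gives
$$\Gamma\ge\kappa\big(Z/2-k_0^{1+\alpha}p_1\big)\ge2\delta\cdot OPT-O(p_1)$$
for a constant $\delta>0$. Applying (5) with $\eta=\delta$ yields $SC(\tau)\le(\beta_\alpha-\delta)\,OPT+O(p_1)$. ∎

## 4 Conclusion and Future Research Directions

The linear program of Berger, Rouhani and Schröder proves $2-1/m$, and this is its exact limit when $m$ is a power of two. Admitting all deviations lowers the two-machine bound to $5/4$. In general, however, oblivious fittings cannot reach $1.624$, let alone $e/(e-1)$. Any smaller bound for pure equilibria must use a property that mixed equilibria lack, and inequality (7) is one such property.

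We have not determined the mixed price of anarchy over all speed vectors, and we do not claim that power laws are the worst case. Lemmas 1, 3 and 4 make no use of the power law, so they can be applied to other speeds. It would also be interesting to compute the pure value in Theorem 6, and to decide whether pure and mixed equilibria still differ after taking the supremum over all speeds.

## References

1. Azar, Y., Naor, J., Rom, R.: The competitiveness of on-line assignments. Journal of Algorithms 18 (1995)
2. Berger, A., Rouhani, A., Schröder, M.: An improved bound for the price of anarchy for related machine scheduling. Discrete Optimization 58, 100911 (2025). arXiv:2401.05740
3. Bilò, V.: A unifying tool for bounding the quality of non-cooperative solutions in weighted congestion games. Theory of Computing Systems 62 (2018)
4. Bilò, V.: On the robustness of the approximate price of anarchy in generalized congestion games. arXiv:1412.0845
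5. Brokkelkamp, R.: How Close Does It Get? PhD thesis, University of Amsterdam (2022). Results quoted as reported in [2]
6. Cole, R., Correa, J.R., Gkatzelis, V., Mirrokni, V., Olver, N.: Decentralized utilitarian mechanisms for scheduling games. Games and Economic Behavior 92 (2015)
7. Correa, J.R., Queyranne, M.: Efficiency of equilibria in restricted uniform machine scheduling with total weighted completion time as social cost. Naval Research Logistics 59 (2012)
8. Hardy, G.H., Littlewood, J.E., Pólya, G.: Inequalities. Cambridge University Press (1934)
9. Hoeksma, R., Uetz, M.: The price of anarchy for utilitarian scheduling games on related machines. Discrete Optimization 31 (2019)
10. Horowitz, E., Sahni, S.: Exact and approximate algorithms for scheduling nonidentical processors. Journal of the ACM 23 (1976)
11. Koutsoupias, E., Papadimitriou, C.: Worst-case equilibria. Computer Science Review 3 (2009)
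12. Lucier, B., Paes Leme, R.: GSP auctions with correlated types. In: Proceedings of EC (2011)
13. Nadav, U., Roughgarden, T.: The limits of smoothness: a primal-dual framework for price of anarchy bounds. In: Proceedings of WINE (2010)
14. Rahn, M., Schäfer, G.: Bounding the inefficiency of altruism through social contribution games. In: Proceedings of WINE (2013)
15. Roughgarden, T.: Intrinsic robustness of the price of anarchy. Journal of the ACM 62 (2015)
16. Zhang, L.: The price of anarchy in scheduling games under mixed SPT–LPT coordination mechanisms: exact and speed-dependent bounds. arXiv:2612.13182 (2026)
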